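# Near-Saturated Pixels Set the Cost of Deterministic Black-Box Certificates for Rate-Encoded Spiking Neural Networks, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Rate encoding makes a spiking neural network (SNN) provably robust. With latency $T$ and top two class probabilities $p_a,p_b$, its smooth classifier keeps its label within $l_1$ radius $\frac{p_a-p_b}{2(T+1)}$. This certificate is computed by sampling, and a deterministic version was recently left as an open problem. We address it for certifiers that use the network only through forward passes and whose random seed is fixed and public.

Let $K(\mathbf x)$ be the number of pixels of $\mathbf x\in[0,1]^d$ that an $l_1$ budget of $1/T$ can push to 0 or 1, and let $r\le 1/T$. We prove that following the smooth classifier on inputs of constant margin, robustly at radius $r$, takes $\Omega(1+rTK(\mathbf x))$ passes for some network and some image within $2/T$ of $\mathbf x$. Conversely, for any fixed $\epsilon>0$, we construct a classifier whose certificates are valid for every seed and reach radius $\min\{r,\frac{p_a-p_b-\epsilon}{T+1}\}$ for most seeds. It matches the lower bound up to logarithmic factors, but its work outside the network is at least exponential. For equalized histograms, with $T\le d$ and $r=1/T$, the bounds meet at $\Theta(\sqrt{d/T})$. For worst-case images the cost is $\Theta(1+rTd)$, and an efficient certifier attains it under both rate and signed rate encoding.

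## 1 Introduction

Spiking neural networks compute with binary events over $T$ time steps, which suits them to low-power hardware. A static image must first be converted into such events. Rate encoding does this by letting pixel $x_i\in[0,1]$ spike independently with probability $x_i$ at each step. Signed rate encoding (Mukhoty et al., 2025) accepts $x_i\in[-1,1]$ and attaches the sign of the pixel to its spikes.

The noise of the encoder also protects the network from adversarial examples. Following randomized smoothing (Cohen et al., 2019), Mukhoty et al. (2024) certified an $l_1$ radius for the expected output of the network. Anonymous (2027) improved its dependence on latency from exponential to linear, obtaining $\frac{p_a-p_b}{2(T+1)}$. The probabilities in this formula are estimated from random spike trains, so the certificate can be wrong. That work ends by asking whether the guarantee can hold deterministically.

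The question matters whenever the adversary can predict the spike generator. With fresh, secret randomness, a constant number of forward passes recovers the smooth prediction at constant margin. With a known seed, the adversary can aim at the few spike trains that will actually be evaluated.

We show that a deterministic certificate is possible, and that its price depends on the image. A spike from an almost black pixel can decide the output of a pass, and it is very cheap to erase. The number of such pixels determines how many passes are needed, up to logarithmic factors, however those passes are chosen.

**Contributions:**

- We prove that a black-box predictor with a public seed needs $\Omega(1+rTK(\mathbf x))$ passes near each image $\mathbf x$ to follow the smooth classifier robustly at radius $r\le1/T$ (Theorem 4 and Corollary 9). The predictor may be adaptive and biased, and need not output a certificate. The hard networks have one hidden layer.
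- We certify the ordinary Monte Carlo classifier with its seed frozen. For fixed slack, confidence and number of classes, this takes $O(1+rTd)$ passes, which is optimal in the worst case (Theorem 6). At $r=1/T$ the radius is twice that of Anonymous (2027), apart from the slack $\epsilon$ in the margin.
- We give a second certifier that matches the lower bound near every image up to logarithmic factors (Theorem 8). It is economical in passes only. One logarithm cannot be removed entirely (Proposition 5).

## 2 Background and Related Work

We use the model of Anonymous (2027). A neuron with leak $\beta$, threshold $u_{th}$ and input current $I[t]$ follows

$$u[t]=\beta\big(u[t-1]-s[t-1]u_{th}\big)+I[t],\qquad s[t]=\mathbb I[u[t]>u_{th}],\qquad u[0]=0 .$$

An encoding is a matrix $Z\in\{0,1\}^{d\times T}$, and $Z_t$ denotes its first $t$ frames. At step $t$ the network outputs a probability vector $f_t(Z_t)$ over the labels $\mathcal Y$. The base classifier and the smooth classifier are

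$$F(Z)=\frac1T\sum_{t=1}^Tf_t(Z_t),\qquad G(\mathbf x)=\mathbb E_{Z\sim\mathrm{Ber}^{(T)}(\mathbf x)}F(Z).$$

We write $a$ for the top label of $G(\mathbf x)$ and call $p_a-p_b$ the *margin*. Put

$$D(Z,Z')=\tfrac1T\,\#\{t:Z_t\ne Z'_t\},\qquad w_t=\tfrac{T-t+1}{T},\qquad L=\sum_tw_t=\tfrac{T+1}2 .$$

Then $D$ is a metric bounded by 1, and $|F(Z)_y-F(Z')_y|\le D(Z,Z')$. Changing frame $t$ moves $Z$ a distance $w_t$.

**Lemma 1.** *Each $G(\cdot)_y$ is $L$-Lipschitz in the $l_1$ norm.*

To see this, generate $z_{i,t}=\mathbb I[U_{i,t}\le x_i]$ from uniform thresholds. Moving to $\mathbf x+\boldsymbol\delta$ changes this bit with probability $|\delta_i|$, so $\mathbb ED\le L\|\boldsymbol\delta\|_1$. This is the coupling argument of Levine & Feizi (2021), applied frame by frame.

**Deterministic certificates.** A *pass* submits any encoding $Z$ and receives $f_1(Z_1),\dots,f_T(Z_T)$. Passes cannot cheaply establish the label of $G$ itself with certainty. At $\mathbf x=(\frac12,\dots,\frac12)$, fewer than $2^{d-1}$ passes leave most prefixes of every length unseen, so any label remains possible. As in Levine & Feizi (2021), we therefore certify the classifier that is deployed. We also require it to follow $G$.

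**Definition 1.** A *predictor* has a seed $\omega$, drawn once and independently of the network and the image. Given $\omega$ and $\mathbf x$, it deterministically makes adaptively chosen passes and returns a label $h_\omega(\mathbf x)$. A *certifier* also returns a radius $R_\omega(\mathbf x)\ge0$.

- It is *sound* if, for every seed, network and image, $h_\omega(\mathbf x')=h_\omega(\mathbf x)$ whenever $\|\mathbf x'-\mathbf x\|_1<R_\omega(\mathbf x)$.
- It is *$(r,\epsilon,\alpha)$-faithful* if, for every network and every image of margin greater than $\epsilon$, with probability at least $1-\alpha$ over the seed,

$$h_\omega(\mathbf x)=a\quad\text{and}\quad R_\omega(\mathbf x)\ge\min\Big\{r,\frac{p_a-p_b-\epsilon}{T+1}\Big\}.$$

An unlucky seed may cost accuracy or radius, but it never produces a false certificate. The cap $r$ has no effect when $r=1/T$.

**Definition 2.** Let $\bar x_i=\min\{x_i,1-x_i\}$. The *saturation number* $K(\mathbf x)$ is the largest size of a set of pixels whose $\bar x_i$ sum to at most $1/T$. Its soft version is

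$$S(\mathbf x)=\min_{\lambda\ge1}\Big\{\lambda+\sum_ie^{-\lambda T\bar x_i}\Big\}.$$

**Lemma 2.** *Writing $S=S(\mathbf x)$ and $K=K(\mathbf x)$, we have*

1. $\sum_ie^{-ST\bar x_i}\le S$;
2. $S(\mathbf x')\le(1+T\|\mathbf x'-\mathbf x\|_1)\,S$ *for all* $\mathbf x'$;
3. $S\le(K+1)\big(3+\ln\frac{d+1}{K+1}\big)$.

The proof is in Appendix A.1.

**Earlier work.** The closest result is that of Levine & Feizi (2021). They obtain deterministic $l_1$ certificates for their splitting noise when images and attacks are quantized to $q$ levels, using a number of evaluations proportional to $q$. We keep the Bernoulli noise that the SNN was trained on and allow real inputs. Lucas et al. (2023) study Gaussian smoothing with a frozen seed experimentally. The lower bounds of Blum et al. (2020) and Kumar et al. (2020) concern the noise level and the radius. We know of no published lower bound on the number of passes for rate encoding.

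Several of our tools are standard. The derivative formula in Lemma 3 is of Margulis–Russo type (Russo, 1981). Sampling with shared Gumbel noise appears in Papandreou & Yuille (2011) and Angel & Spinka (2019), and a random lead is used for stability by Miller et al. (2013). Kindler et al. (2008) showed that rounding coordinates jointly can be more stable than rounding them separately. The random rounding in Appendix A.4 is Maurey's empirical method (Pisier, 1981).

## 3 Lower Bound for Rate Encoding

Call a predictor *$(m,r)$-robust at $(F,\mathbf x)$* if, with probability at least $2/3$ over the seed, both of the following hold:

- it makes at most $m$ passes at $\mathbf x$;
- it returns the smooth label of $\mathbf x$ on the whole open $l_1$ ball of radius $r$ around $\mathbf x$.

It may make any number of passes at the other points of the ball. Our lower bounds all come from the next lemma.

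**Lemma 3.** *Let $\mathbf x^{\mathbf s}$ be images and $F^{\boldsymbol\phi}$ be networks with labels $\pm1$, indexed by $\mathbf s,\boldsymbol\phi\in\{\pm1\}^n$. Suppose that*

1. *flipping one coordinate of $\mathbf s$ moves $\mathbf x^{\mathbf s}$ by at most $\Delta$ in $l_1$;*
2. *for each $Z$, the answer to the pass $Z$ depends on at most one coordinate of $\boldsymbol\phi$;*
3. *whenever $|\langle\mathbf s,\boldsymbol\phi\rangle|\ge n/2$, the smooth label is $\operatorname{sign}\langle\mathbf s,\boldsymbol\phi\rangle$ and the predictor is $(m,r)$-robust at $(F^{\boldsymbol\phi},\mathbf x^{\mathbf s})$.*

*Then $m\ge r/(28\Delta)$.*

The proof follows the distance to the nearest cheaply classified positive image while the correlation between image and network is reversed. A pair $(s_i,\phi_i)$ contributes only through a mixed second difference. That difference is at most $2\Delta$, and it can be positive only when $\phi_i$ is read in a relevant run. The proofs for this section are in Appendix A.2.

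**Theorem 4.** *Let $\mathbf x\in[0,1]^d$ with $K(\mathbf x)\ge2$, and let $r>0$. Suppose a predictor is $(m,r)$-robust at $(F,\mathbf x')$ for every two-class network $F$ and every $\mathbf x'$ within $2/T$ of $\mathbf x$ at which the margin is at least $1/11$. Then*

$$m\ge\frac{rT}{56}\Big\lfloor\frac{K(\mathbf x)}2\Big\rfloor .$$

*It suffices to assume this for networks with $\beta=1$, one hidden layer, constant bias currents and an affine readout of two output neurons.*

At margin $1/11$, the radius of Anonymous (2027) is at least $1/(44T)$. A black-and-white image has $K=d$, so keeping that radius with a public seed takes $\Omega(d)$ passes. With a secret seed, $O(1)$ passes suffice.

### 3.1 Extension to Signed Rate Encoding

The signed encoder is noiseless at $-1$, $0$ and $1$. Theorem 4 holds for it when $\bar x_i$ is the distance from $x_i$ to $\{-1,0,1\}$, and our proof covers both cases. Mean centering thus creates a new worst case, because the mean image $\mathbf x=\mathbf 0$ has $K=d$.

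### 3.2 Images Without Saturated Pixels

A long burst of spikes is also sensitive to a small change in its pixel. As a result, the cost is not bounded by a function of $K$ alone.

**Proposition 5.** *Let $j\ge3$, $T=2j$ and $d=2j^j$. A predictor that is $(m,r)$-robust for all two-class networks, at all images with $K=0$ and margin at least $1/28$, has $m\ge rT^2/224$. For $r=\Theta(1/T)$ this is $\Omega(\log d/\log\log d)$.*

## 4 Deterministic Certificates

Throughout this section, $0<r\le1/T$ and $\epsilon,\alpha\in(0,1)$. The functions $f_t$ are arbitrary, so no retraining is needed.

We first freeze the usual encoder. The seed consists of independent uniform thresholds $U^{(j)}_{i,t}$, and the $j$-th encoding is $z^{(j)}_{i,t}=\mathbb I[U^{(j)}_{i,t}\le x_i]$. Since the thresholds are known, we can bound how many of them any perturbation crosses.

**Theorem 6.** *For rate encoding and for signed rate encoding, there is a sound, $(r,\epsilon,\alpha)$-faithful certifier that makes*

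$$m=O\big(\epsilon^{-4}\,rTd+\epsilon^{-2}\ln(|\mathcal Y|/\alpha)\big)$$

*passes. Beyond evaluating the passes and averaging their outputs, it uses $O(mdT\log(mT))$ arithmetic operations.*

The proof is in Appendix A.3.

### 4.1 Fewer Passes via Gumbel-Max Encoding

With independent thresholds, some pixel is usually very close to one of them. To do better, we choose many spikes jointly while keeping their distribution.

Fix an integer $B$ and put $\eta=1/B$. Split the frames into at most $B$ consecutive blocks, each of length at most $\lceil T/B\rceil$. Give every spike pattern of every block an independent standard Gumbel variable. Let $\Gamma(Z)$ be the sum of these variables over the blocks of $Z$, and let $\boldsymbol\nu(Z)\in\mathbb Z^d$ count the spikes of each pixel. For logits $\boldsymbol\theta\in\mathbb R^d$, define

$$W_{\boldsymbol\theta}(Z)=\Gamma(Z)+\langle\boldsymbol\theta,\boldsymbol\nu(Z)\rangle,\qquad Z(\boldsymbol\theta)=\arg\max_ZW_{\boldsymbol\theta}(Z),$$

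with ties broken by a fixed rule. Let $\mathrm{gap}(\boldsymbol\theta)$ be the lead of the best encoding over the second best. The regret of keeping the old encoding after a move $\boldsymbol\Delta$ is

$$\Psi(\boldsymbol\theta,\boldsymbol\Delta)=\max_ZW_{\boldsymbol\theta+\boldsymbol\Delta}(Z)-W_{\boldsymbol\theta+\boldsymbol\Delta}(Z(\boldsymbol\theta)).$$

Write $\sigma$ for the logistic function and $v=\sigma(1-\sigma)$ for its derivative.

**Lemma 7.** *The encoding $Z(\boldsymbol\theta)$ has law $\mathrm{Ber}^{(T)}(\sigma(\boldsymbol\theta))$. Moreover:*

1. $\mathbb E\,D(Z(\boldsymbol\theta),Z(\boldsymbol\theta'))\le(L+\eta T)\,\|\sigma(\boldsymbol\theta)-\sigma(\boldsymbol\theta')\|_1$.
2. $\mathbb P[\mathrm{gap}(\boldsymbol\theta)<\tau]\le B\tau$ *for all* $\tau>0$.
3. *$\Psi(\boldsymbol\theta,\cdot)$ is convex and nonnegative. If $Z(\boldsymbol\theta+\boldsymbol\Delta)\ne Z(\boldsymbol\theta)$, then $\Psi(\boldsymbol\theta,2\boldsymbol\Delta)\ge\mathrm{gap}(\boldsymbol\theta)$.*
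4. *If $\|\boldsymbol\Delta\|_\infty\le1/6$, then $\ln\mathbb Ee^{\Psi(\boldsymbol\theta,\boldsymbol\Delta)}\le5T\sum_iv(\theta_i)\Delta_i^2$.*

An adversary can move a logit appreciably only at a few pixels, mostly nearly saturated ones. There are few enough such moves for a union bound. The remaining small moves may involve all $d$ pixels, but convexity of $\Psi$ reduces them to moves of the first kind.

**Theorem 8.** *For rate encoding there is a sound, $(r,\epsilon,\alpha)$-faithful certifier that, at each image $\mathbf x$, makes*

$$O\Big(\epsilon^{-7}\Big(1+rT\ln\frac e{rT}\cdot S(\mathbf x)\Big)\ln\frac{|\mathcal Y|}\alpha\Big)$$

*passes.*

Both statements are proved in Appendix A.4.

## 5 Lower vs. Upper Bounds

Take two classes and rate encoding. Let $m^\star(\mathbf x,r)$ be the least $m$ such that some sound, $(r,\frac1{22},\frac13)$-faithful certifier makes at most $m$ passes at every image within $2/T$ of $\mathbf x$.

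**Corollary 9.** *For $0<r\le1/T$ and $K=K(\mathbf x)$, the following bounds on $m^\star(\mathbf x,r)$ hold up to absolute constants.*

| Image | Lower bound | Upper bound |
|---|---|---|
| Any | $1+rTK$ | $1+rT(K+1)\ln\frac e{rT}\,\ln\frac{e(d+1)}{K+1}$ |
| Black and white (a worst case) | $1+rTd$ | $1+rTd$ |
| Values $\frac1{d+1},\dots,\frac d{d+1}$ in any order, $T\le d$, $r=\frac1T$ | $\sqrt{d/T}$ | $\sqrt{d/T}$ |
| All pixels in $[\frac14,\frac34]$, $r=\frac1T$ | $1$ | $1+\frac{\ln d}T$ |

*Proof.* At margin $1/11$, such a certifier is $(m,r/44)$-robust, so Theorem 4 applies. At least one pass is needed to tell the two constant networks apart. This gives the lower bound $\Omega(1+rTK)$.

By Lemma 2, $S\le3S(\mathbf x)$ on the ball of radius $2/T$. The first upper bound follows from Theorem 8 and Lemma 2(3). The second is Theorem 6, which holds for every image.

In the third row, the $k$ smallest $\bar x_i$ sum to at most $k^2/d$, so $K\ge\lfloor\sqrt{d/T}\rfloor$. Also $\sum_ie^{-\lambda T\bar x_i}\le4d/(\lambda T)$, so $\lambda=\sqrt{d/T}$ gives $S\le5\sqrt{d/T}$. In the last row, $\lambda=1+4\ln d/T$ gives $S\le2+4\ln d/T$. ∎

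## 6 Limitations and Future Work

The lower bounds apply to black-box access and do not constrain verifiers that read the weights. They exhibit a hard network and a nearby hard image, so a particular trained network may be easier. The certificates concern the seeded classifier, which agrees with the smooth classifier with high probability at each fixed image of margin above $\epsilon$.

Theorem 8 uses an exponentially long seed and an exhaustive check over the ball. We prove it only for unsigned encoding. We have not optimized the constants or the dependence on $\epsilon$, and we report no experiments. We also do not determine the exact logarithmic factors in the first row of Corollary 9.

## A Appendix: Proofs

### A.1 The Saturation Number

*Proof of Lemma 2.* Let $\lambda$ attain the minimum defining $S$. Then $\lambda\le S$, which gives (1).

Each term $e^{-\lambda T\bar x_i}$ is $\lambda T$-Lipschitz in $x_i$. Hence $S(\mathbf x')\le S+\lambda T\|\mathbf x'-\mathbf x\|_1$, which gives (2).

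By maximality of $K$, all but the $K$ smallest $\bar x_i$ exceed $\frac1{T(K+1)}$. For $\lambda=(K+1)\ln\frac{e(d+1)}{K+1}$, the sum in the definition of $S$ is therefore at most $K+d\,\frac{K+1}{e(d+1)}\le2(K+1)$. This gives (3). ∎

### A.2 Lower Bounds

*Proof of Lemma 3.* Fix the seed. Let $P(\boldsymbol\phi)$ be the set of $\mathbf s'$ such that the predictor, run at $\mathbf x^{\mathbf s'}$ with network $F^{\boldsymbol\phi}$, returns $+1$ after at most $m$ passes. Define

$$V(\mathbf s,\boldsymbol\phi)=\min\Big\{r,\ \min_{\mathbf s'\in P(\boldsymbol\phi)}\|\mathbf x^{\mathbf s}-\mathbf x^{\mathbf s'}\|_1\Big\},$$

with $V=r$ if $P(\boldsymbol\phi)$ is empty. By (1), flipping $s_i$ changes $V$ by at most $\Delta$.

Call $i$ *critical* at $(\mathbf s,\boldsymbol\phi)$ if flipping $\phi_i$ strictly increases $V$. At most $m$ indices are critical. This is clear if $V=r$. Otherwise take a minimizer $\mathbf s'$. By (2), its run reads at most $m$ coordinates of $\boldsymbol\phi$. Flipping any other coordinate leaves that run unchanged, so $\mathbf s'$ stays in $P$ and $V$ does not increase.

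For $\gamma\in(-1,1]$, draw the pairs $(s_i,\phi_i)$ independently with probabilities $(1+\gamma s_i\phi_i)/4$. Differentiating the product measure gives

$$-\frac{d}{d\gamma}\mathbb E_\gamma V=\frac14\sum_i\mathbb E_\gamma M_i,\qquad M_i=V_{+-}+V_{-+}-V_{++}-V_{--}.$$

Here the subscripts are the values of $(s_i,\phi_i)$, and $M_i$ is a function of the other pairs. Grouping the terms that differ in $s_i$,

$$M_i=(V_{+-}-V_{--})+(V_{-+}-V_{++})\le2\Delta .$$

If $M_i>0$, then $V_{+-}>V_{++}$ or $V_{-+}>V_{--}$. So $i$ is critical at $(+,+)$ or at $(-,-)$, each of which has probability $(1+\gamma)/4$. In all cases,

$$M_i\le\frac{8\Delta}{1+\gamma}\,\mathbb P_\gamma[\,i\text{ is critical}\mid\text{the other pairs}\,].$$

Summing over $i$ gives $-\frac d{d\gamma}\mathbb E_\gamma V\le2\Delta m/(1+\gamma)$. Integrating,

$$\mathbb E_{-15/16}V-\mathbb E_1V\le2\Delta m\ln32\le7\Delta m.\tag{1}$$

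Now average (1) over the seed. At $\gamma=1$ we have $\mathbf s=\boldsymbol\phi$, so $V=0$ with probability at least $2/3$. The average of $V$ is at most $r/3$.

At $\gamma=-15/16$, each pair agrees with probability $1/32$. By Markov's inequality, at most $n/4$ pairs agree with probability at least $7/8$. In that case $\langle\mathbf s,\boldsymbol\phi\rangle\le-n/2$, and for at least $2/3$ of the seeds the whole ball is labelled $-1$, which forces $V=r$. The average of $V$ is at least $7r/12$. Thus $r/4\le7\Delta m$. ∎

*Proof of Theorem 4, for both encodings.* Put $n=\lfloor K(\mathbf x)/2\rfloor$ and $\rho=1/(nT)$. Index the $2n$ pixels with smallest $\bar x_i$ by $(l,o)\in[n]\times\{\pm1\}$. Let $x_i^\circ$ be a noiseless value nearest to $x_i$. Say that one of these pixels has an *event* in frame $t$ if $z_{i,t}\ne x_i^\circ$.

**Images.** In $\mathbf x^{\mathbf s}$, put pixel $(l,-s_l)$ at its noiseless value and pixel $(l,s_l)$ at distance $\rho$ from its noiseless value. Leave the other pixels unchanged. Pixel $(l,s_l)$ then has an event with probability $\rho$ in each frame, and its partner has none. We have $\|\mathbf x^{\mathbf s}-\mathbf x\|_1\le1/T+n\rho=2/T$, and condition (1) holds with $\Delta=2\rho$.

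**Networks.** Suppose the first frame containing an event is at most $t$ and contains exactly one event, at pixel $(l,o)$. Then $f_t$ gives probability 1 to the label $o\phi_l$. Otherwise $f_t$ is uniform. Condition (2) holds, and

$$G(\mathbf x^{\mathbf s})_{+}-G(\mathbf x^{\mathbf s})_{-}=\frac{\langle\mathbf s,\boldsymbol\phi\rangle}n\cdot\frac1T\sum_{t=1}^T\sum_{t'=1}^tn\rho\,(1-\rho)^{nt'-1}.$$

Each summand is at least $\frac1T(1-\frac1{nT})^{nT-1}\ge\frac1{eT}$. If $|\langle\mathbf s,\boldsymbol\phi\rangle|\ge n/2$, the margin is therefore at least $\frac{T+1}{4eT}>\frac1{11}$. So condition (3) holds, and Lemma 3 gives $m\ge rTn/56$.

**Spiking implementation.** Take $\beta=u_{th}=1$. On the spike values that the images $\mathbf x^{\mathbf s}$ produce, the event indicator of a pixel is an affine function of its spike. For unsigned encoding this is true on all encodings, so it can be supplied by a weight and a bias.

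Give each of the $2n$ pixels a hidden neuron, with weight $2$ on its own events and $-2T$ on the events of the others. The owner of a unique first event fires at once. Every other hidden neuron has potential at most 0 throughout, as do all of them after a tie. Connect hidden neuron $(l,o)$ to output neuron $o\phi_l$ with weight $T+1$. That output neuron then fires at every remaining step. If $y_\pm[t]$ are the output spikes, the readout $f_t(Z_t)_\pm=\frac12\big(1\pm(y_+[t]-y_-[t])\big)$ is the classifier above.

For signed encoding, move pixels with $x_i^\circ=0$ in the positive direction and use the same weights, with affine inputs $z$, $1-z$ and $1+z$ for $x_i^\circ=0,1,-1$. The margins are unchanged, but a pass may now submit an input of $-1$ and cancel inhibition. To preserve condition (2), let the input layer rectify each signed spike into the two channels $\mathbb I[z=1]$ and $\mathbb I[z=-1]$. The event indicator is affine in these channels on all encodings, and the same hidden and output layers apply. The signed version of the last sentence of Theorem 4 is to be read with this two-channel input. ∎

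*Proof of Proposition 5.* Let $n=j^j$ and index the pixels by $(l,o)$ as before. Give pixel $(l,s_l)$ the value $1/j$ and its partner the value $(j-1)/j^2$. Both lie in $(1/T,1/2)$, so $K=0$. Condition (1) holds with $\Delta=2/j^2=8/T^2$.

If $t\ge j$ and exactly one pixel $(l,o)$ spikes in all of the first $j$ frames, let $f_t$ output $o\phi_l$. Otherwise let it be uniform. Condition (2) holds. The two pixels of a pair produce such a burst with probabilities $b_1=1/n$ and $b_2\le1/(en)$. Hence

$$G(\mathbf x^{\mathbf s})_+-G(\mathbf x^{\mathbf s})_-=\frac{j+1}{2j}\,\langle\mathbf s,\boldsymbol\phi\rangle\,(b_1-b_2)(1-b_1)^{n-1}(1-b_2)^{n-1}.$$

For $|\langle\mathbf s,\boldsymbol\phi\rangle|\ge n/2$, the margin is at least $\frac1{4e}(1-\frac1e)^2>\frac1{28}$. Lemma 3 completes the proof. ∎

### A.3 Frozen Thresholds

*Proof of Theorem 6.* Put $c=rT$, $\eta=\epsilon/6$, $\lambda=1+\eta/c$ and

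$$m=\big\lceil64\,cd\,\eta^{-4}+2\eta^{-2}\ln(4|\mathcal Y|/\alpha)\big\rceil .$$

Predict the top label of $\hat G(\mathbf x)=\frac1m\sum_jF(Z^{(j)}(\mathbf x))$, and let $\hat p_a,\hat p_b$ be its top two values.

**Soundness.** Let $C_i(s)$ be the sum of $w_t$ over the thresholds $U^{(j)}_{i,t}$ in the closed interval between $x_i$ and $x_i+s$. Define

$$E_i=\sup_s\{C_i(s)-\lambda mL|s|\}.$$

The supremum is attained at $s=0$ or at a threshold, so it is computed by sorting. For $\|\boldsymbol\delta\|_1\le r$ and every seed,

$$|\hat G(\mathbf x+\boldsymbol\delta)_y-\hat G(\mathbf x)_y|\le\frac1m\sum_iC_i(\delta_i)\le L\|\boldsymbol\delta\|_1+\eta+\frac1m\sum_iE_i,$$

where we used $(\lambda-1)Lr\le\eta$. The following radius is therefore sound:

$$R=\min\Big\{r,\ \frac{\big(\hat p_a-\hat p_b-2\eta-\frac2m\sum_iE_i\big)_+}{T+1}\Big\}.$$

**Faithfulness.** Bound $e^{\eta E_i/2}$ by 1 plus the sum of $\exp\big(\frac\eta2[C_i(s)-\lambda mL|s|]\big)$ over the $mT$ offsets $s=U^{(j)}_{i,t}-x_i$. Condition on one offset being $s$. Its own threshold contributes a factor at most $e^{\eta/2}\le2$. Since $w_t\le1$, the other thresholds contribute at most $\exp(mL|s|(e^{\eta/2}-1))$ in expectation. Moreover,

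$$\tfrac\eta2\lambda-(e^{\eta/2}-1)\ge\tfrac{\eta^2}{2c}-\tfrac{\eta^2}4\ge\tfrac{\eta^2}{4c}.$$

Integrating over $s$ and using $T\le2L$,

$$\mathbb Ee^{\eta E_i/2}\le1+2mT\int_{\mathbb R}e^{-mL\eta^2|s|/(4c)}\,ds\le1+32c/\eta^2 .$$

The $E_i$ are independent, so

$$\mathbb P\Big[\sum_iE_i>\eta m\Big]\le\exp(32cd/\eta^2-\eta^2m/2)\le\alpha/2 .$$

By Hoeffding's inequality, $\|\hat G(\mathbf x)-G(\mathbf x)\|_\infty\le\eta$ except with probability $\alpha/2$. Outside these two failure events, a margin above $\epsilon=6\eta$ gives the label $a$ and the required radius.

**Signed encoding.** The map $\mathbf x\mapsto(\mathbf x_+,\mathbf x_-)$ to positive and negative parts is an $l_1$ isometry into $[0,1]^{2d}$. The difference of the rate encodings of the two parts is a signed rate encoding of $\mathbf x$. Apply the above to $(Z^+,Z^-)\mapsto F(Z^+-Z^-)$. ∎

### A.4 Gumbel-Max Encoding

We use the Gumbel-max identity: if the $\Gamma_z$ are independent standard Gumbel variables, then $z$ maximizes $\Gamma_z+b_z$ with probability proportional to $e^{b_z}$. We also use

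$$e^{-|s|}v(\theta)\le v(\theta+s)\le e^{|s|}v(\theta),\tag{2}$$

which follows from $|(\ln v)'|\le1$.

*Proof of Lemma 7.* The maximization splits over the blocks. The Gumbel-max identity in each block gives the stated law.

(1) Allow a separate logit for each pixel and frame, and change these one at a time. Raising the logit of $(i,t)$ adds the same amount to all encodings with $z_{i,t}=1$. Almost surely, the winner therefore changes exactly when this bit turns from 0 to 1. The probability of this is the change in the bit's marginal, and lowering a logit is symmetric. Only the block containing $t$ can change, and it starts fewer than $\eta T$ frames before $t$. The move in $D$ is thus at most $w_t+\eta$. Sum over $i$ and $t$.

(2) In one block, a pattern of probability $p$ leads by at least $\tau$ with probability $\frac{pe^{-\tau}}{pe^{-\tau}+1-p}\ge pe^{-\tau}$. Summing over patterns, the lead in that block is below $\tau$ with probability at most $\tau$. The gap is the smallest lead over the blocks.

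(3) The function $\Psi(\boldsymbol\theta,\cdot)$ is a maximum of affine functions, one of which is zero. Let $Z=Z(\boldsymbol\theta)$ and $Z'=Z(\boldsymbol\theta+\boldsymbol\Delta)\ne Z$. Put $b=W_{\boldsymbol\theta}(Z)-W_{\boldsymbol\theta}(Z')\ge\mathrm{gap}(\boldsymbol\theta)$. Then $\langle\boldsymbol\Delta,\boldsymbol\nu(Z')-\boldsymbol\nu(Z)\rangle\ge b$, so $\Psi(\boldsymbol\theta,2\boldsymbol\Delta)\ge2b-b$.

(4) With $Z=Z(\boldsymbol\theta)$ and $Z'=Z(\boldsymbol\theta+\boldsymbol\Delta)$, we have $\Psi(\boldsymbol\theta,\boldsymbol\Delta)\le\langle\boldsymbol\Delta,\boldsymbol\nu(Z')-\boldsymbol\nu(Z)\rangle$. Let $A(s)=T\sum_i\ln(1+e^{\theta_i+s\Delta_i})$. By Cauchy–Schwarz and the known laws of $Z$ and $Z'$,

$$\ln\mathbb Ee^{\Psi}\le\tfrac12\big[A(3)-A(1)+A(-2)-A(0)\big]=\tfrac12\int_0^2\big[A'(s+1)-A'(s-2)\big]ds\le3\max_{[-2,3]}A''.$$

By (2), this is at most $3e^{1/2}\,T\sum_iv(\theta_i)\Delta_i^2$, and $3e^{1/2}<5$. ∎

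*Proof of Theorem 8.* With $C$ a sufficiently large absolute constant, set

$$c=rT,\quad\Lambda=\ln\frac ec,\quad B=\Big\lceil\frac{22}\epsilon\Big\rceil,\quad\eta=\frac1B,\quad\tau=\eta^2,\quad\kappa=\frac{\eta^3}{120},\quad M=\Big\lceil C\eta^{-7}\ln\frac{|\mathcal Y|}\alpha\Big\rceil .$$

**The certifier.** The seed consists of independent copies $Z^{(1)}(\cdot),Z^{(2)}(\cdot),\dots$ of the Gumbel-max encoder. Given $\mathbf x$, put

$$\rho=\frac{\eta}{TS(\mathbf x)},\qquad N=\lceil c\Lambda S(\mathbf x)\rceil,\qquad m=MN .$$

Let $\mathbf q$ be $\mathbf x$ clipped to $[\rho,1-\rho]^d$, and let $\boldsymbol\theta=\sigma^{-1}(\mathbf q)$. Predict the top label of $\frac1m\sum_{j\le m}F(Z^{(j)}(\boldsymbol\theta))$.

Primes denote the same quantities at an image $\mathbf x'$ with $\delta:=\|\mathbf x'-\mathbf x\|_1\le r$. By Lemma 2(2), $m'$ is a multiple of $M$ in $[m/2,2m]$. Call these at most $2N$ values *admissible*.

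The certifier evaluates $F(Z^{(j)}(\boldsymbol\theta))$ for all $j\le2m$. It returns the largest $R\le r$ such that, for every $\mathbf x'$ with $\delta<R$, the predicted label leads every other label in $\frac1{m'}\sum_{j\le m'}F(Z^{(j)}(\boldsymbol\theta))$ by more than $2\bar D(\mathbf x')$, where

$$\bar D(\mathbf x')=\frac1{m'}\sum_{j\le m'}D\big(Z^{(j)}(\boldsymbol\theta),Z^{(j)}(\boldsymbol\theta')\big).$$

This check needs no further passes. It is sound for every seed, because replacing $\boldsymbol\theta$ by $\boldsymbol\theta'$ moves each class average by at most $\bar D(\mathbf x')$. The number of passes is as claimed. It remains to prove faithfulness, so fix $\mathbf x$ and write $S=S(\mathbf x)$.

**Step 1: clipping.** A pixel with $\bar x_i<2\rho$ has $e^{-ST\bar x_i}\ge1/2$. By Lemma 2(1) there are at most $2S$ such pixels, so $\|\mathbf q-\mathbf x\|_1\le2\eta/T$.

Lemma 2(2) gives $\rho'\in[\rho/2,2\rho]$ and $|\rho'-\rho|\le T\delta\rho$. Clipping at a fixed level does not increase distances. Changing the level at $\mathbf x$ affects only the pixels just counted. Hence

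$$\|\mathbf q'-\mathbf q\|_1\le\delta+2S\,T\delta\rho=(1+2\eta)\delta\le2c/T.\tag{3}$$

Between $\theta_i$ and $\theta_i'$ we have $v\ge\rho/4$, so

$$\|\boldsymbol\theta'-\boldsymbol\theta\|_1\le8cS/\eta.\tag{4}$$

**Step 2: rounding the attack.** Write $\boldsymbol\theta'-\boldsymbol\theta=\kappa(\mathbf u+\boldsymbol\zeta)$, where $\mathbf u\in\mathbb Z^d$ is obtained by rounding toward zero and $|\zeta_i|<1$. Put $\boldsymbol\theta^{\mathbf u}=\boldsymbol\theta+\kappa\mathbf u$. Each of its coordinates lies between $\theta_i$ and $\theta_i'$.

Let $\pi_i=\min\{1,|\theta_i'-\theta_i|/\kappa\}$, which bounds both $\mathbb I[u_i\ne0]$ and $|\zeta_i|$. By (2), both $\kappa\pi_iv(\theta_i)$ and $\kappa|\zeta_i|v(\theta^{\mathbf u}_i)$ are at most $e|q_i'-q_i|$. With (3), this gives

$$T\sum_i\pi_iv(\theta_i)\le\frac{6c}\kappa,\qquad T\sum_i|\zeta_i|v(\theta^{\mathbf u}_i)\le\frac{6c}\kappa.\tag{5}$$

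Let $\boldsymbol\xi\in\{0,\pm1\}^d$ be an auxiliary random vector with $\xi_i=\operatorname{sign}(\zeta_i)\,\mathrm{Ber}(|\zeta_i|)$, so that $\mathbb E\boldsymbol\xi=\boldsymbol\zeta$. Assign to each integer vector the length

$$\ell(\mathbf u)=\sum_{i:u_i\ne0}\big(ST\bar x_i+\Lambda|u_i|\big).$$

Since $\bar x_i\le2v(\theta_i)$, (4) and (5) give

$$\max\{\ell(\mathbf u),\ \mathbb E\,\ell(\boldsymbol\xi)\}\le\frac{12cS}\kappa+\frac{8c\Lambda S}{\eta\kappa}\le\frac{2400N}{\eta^4}.\tag{6}$$

Few vectors are this short. By Lemma 2(1) and $e^\Lambda-1\ge1/c$,

$$\sum_{\mathbf u\in\mathbb Z^d}e^{-\ell(\mathbf u)}=\prod_i\Big(1+\frac{2e^{-ST\bar x_i}}{e^\Lambda-1}\Big)\le e^{2cS}.\tag{7}$$

**Step 3: one event for all attacks.** For arbitrary $\mathbf u\in\mathbb Z^d$ and $\boldsymbol\xi\in\{0,\pm1\}^d$, define

$$X_j(\mathbf u)=D\big(Z^{(j)}(\boldsymbol\theta),Z^{(j)}(\boldsymbol\theta^{\mathbf u})\big)+\mathbb I[\mathrm{gap}_j(\boldsymbol\theta^{\mathbf u})<\tau],\qquad Y_j(\mathbf u,\boldsymbol\xi)=\Psi_j(\boldsymbol\theta^{\mathbf u},2\kappa\boldsymbol\xi).$$

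Let $\ell_0=4cS+\ln(8N/\alpha)$. For admissible $m'$, consider the inequalities

$$\frac1{m'}\sum_{j\le m'}X_j(\mathbf u)\le\mathbb EX_1(\mathbf u)+\sqrt{\frac{2(\ell(\mathbf u)+\ell_0)}{m'}},\tag{8}$$

$$\frac1{m'}\sum_{j\le m'}Y_j(\mathbf u,\boldsymbol\xi)\le\ln\mathbb Ee^{Y_1(\mathbf u,\boldsymbol\xi)}+\frac{\ell(\mathbf u)+\ell(\boldsymbol\xi)+\ell_0}{m'}.\tag{9}$$

Since $X_j\in[0,2]$, Hoeffding's inequality shows that (8) fails with probability at most $e^{-\ell(\mathbf u)-\ell_0}$. Markov's inequality for $\exp\sum_jY_j$ shows that (9) fails with probability at most $e^{-\ell(\mathbf u)-\ell(\boldsymbol\xi)-\ell_0}$. By (7), both hold for all $\mathbf u$, $\boldsymbol\xi$ and admissible $m'$, except with probability $2N\cdot2e^{4cS-\ell_0}=\alpha/2$. Assume from now on that they do.

**Step 4: bounding the damage.** Take any $\mathbf x'$ with $\delta\le r$, and its $\mathbf u,\boldsymbol\zeta,\boldsymbol\xi$ from Step 2. The triangle inequality, Lemma 7(3) and Jensen's inequality give

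$$D\big(Z^{(j)}(\boldsymbol\theta),Z^{(j)}(\boldsymbol\theta')\big)\le X_j(\mathbf u)+\frac{\Psi_j(\boldsymbol\theta^{\mathbf u},2\kappa\boldsymbol\zeta)}\tau\le X_j(\mathbf u)+\frac{\mathbb E_{\boldsymbol\xi}Y_j(\mathbf u,\boldsymbol\xi)}\tau.\tag{10}$$

By Lemma 7(1), Lemma 7(2) and (3),

$$\mathbb EX_1(\mathbf u)\le(L+\eta T)(1+2\eta)\delta+B\tau\le L\delta+5\eta .$$

By Lemma 7(4) and (5),

$$\mathbb E_{\boldsymbol\xi}\ln\mathbb Ee^{Y_1(\mathbf u,\boldsymbol\xi)}\le20\kappa^2\cdot\frac{6c}\kappa\le120\kappa=\eta\tau .$$

We have $m'\ge MN/2$ and $\ell_0\le5N+\ln(8/\alpha)$. By (6), a large enough $C$ therefore ensures

$$\frac{\ell(\mathbf u)+\mathbb E\ell(\boldsymbol\xi)+\ell_0}{m'}\le\frac{\eta^3}2 .$$

Average (10) over $j\le m'$, and apply (8) together with the expectation of (9) over $\boldsymbol\xi$. This gives

$$\bar D(\mathbf x')\le L\delta+8\eta\qquad\text{for all }\mathbf x'\text{ with }\delta\le r.\tag{11}$$

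**Step 5: the radius.** By Hoeffding's inequality, all admissible averages $\frac1{m'}\sum_{j\le m'}F(Z^{(j)}(\boldsymbol\theta))$ are within $\eta$ of $G(\mathbf q)$ in every class, except with probability $\sum_{k\ge1}2|\mathcal Y|e^{-2\eta^2kM}\le\alpha/2$. By Lemma 1 and Step 1, $\|G(\mathbf q)-G(\mathbf x)\|_\infty\le2\eta$. So label $a$ leads by at least $p_a-p_b-6\eta>0$ in each of these averages, and it is the predicted label.

By (11), the certifier's check succeeds whenever $\delta\le r$ and $(T+1)\delta<p_a-p_b-22\eta$. Since $22\eta\le\epsilon$, the required radius is certified with probability at least $1-\alpha$. ∎
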